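# Hybrid Diffusion Learning With Heterogeneous Agents: An Exact Stability Criterion and a Correction Without Extra Messages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies diffusion learning of a smooth, strongly convex aggregate cost over a fixed directed network. Some agents multiply their gradients by bounded Newton-type matrices, and the others run plain or stochastic gradient descent. Nassralla, Akl, and Dawy state that such a network has mean-square error $O(\mu)$ for small step-sizes $\mu$. We show that this is false in general. For convex individual costs, their strategy is exponentially stable, uniformly over all preconditioners within given spectral bounds, if and only if an explicit gradient ratio is below one. We then remove this condition by changing only the Newton-type agents, which apply their matrices to their own displacement once per synchronized epoch. No message is added. For small $\mu$, the error moment of any order $r\ge2$ is then $O(\mu^{r/2})$ whenever the noise obeys a moment bound of that order, even if individual costs are nonconvex. Under further regularity, the mean error is $O(\mu)$ and the covariance matches that of a centralized preconditioned method to first order. Finally, if one agent's curvature is comparable to the aggregate curvature and controls the other costs and the relative noise, that agent alone makes the iteration count logarithmic in the condition number.

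**INDEX TERMS** Diffusion strategy, directed networks, heterogeneous agents, Newton's method, preconditioning, stability analysis, stochastic gradient descent.

## I. INTRODUCTION

Devices that learn together rarely have the same resources. A base station may be able to factor a Hessian, while a sensor can afford only one stochastic gradient per iteration. It is natural to let each device use the best method available to it, provided that the network still finds the desired minimizer. When all agents run stochastic gradient descent (SGD), diffusion is well understood. Its mean error, mean-square error, and fourth error moment are $O(\mu)$, $O(\mu)$, and $O(\mu^2)$ [2], and first-order expansions of its bias and variance are available [3].

Nassralla, Akl, and Dawy [1] proposed a diffusion strategy in which Newton, quasi-Newton, gradient descent (GD), and SGD agents cooperate. Their Theorems 1–3 assert the same three orders for this hybrid network. Section II-A gives a scalar two-agent example on which all three assertions fail. The cause is that different local scalings bias the average of different gradients. This effect has been observed for decentralized adaptive methods [4], decentralized Muon [5], and federated preconditioning [6].

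Existing remedies involve every agent. The primal-dual methods of [7], [8] let gradient and Newton agents coexist, but all agents must maintain dual variables. The method of [9] tolerates arbitrary bounded positive definite preconditioners by combining gradient tracking with periodic full gradients at each node. FedMIX-P [6] uses a server, and obtains a vanishing error by shrinking the weight of the local preconditioners.

This paper makes three contributions.

1. Theorem 1 gives a necessary and sufficient condition for the strategy of [1] to be exponentially stable uniformly over bounded preconditioners. The condition applies to each collection of convex costs separately.
2. Theorems 2 and 3 recover and strengthen the conclusions of [1] without this condition, for a corrected strategy that leaves the messages and the GD and SGD agents unchanged. Theorem 2 is nonasymptotic, covers every moment order for which the noise is controlled, and allows nonconvex individual costs. Theorem 3 gives the mean and the exact leading covariance under additional regularity.
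3. Corollary 2 shows that one Newton agent with representative curvature can reduce the dependence on the condition number from linear to logarithmic for a whole network of SGD agents. The benefit of a few capable agents was observed experimentally in [1].

To our knowledge, neither the exact criterion nor such guarantees with unmodified SGD agents were previously available.

Several ingredients have precedents. Quasi-global momentum [10] uses an agent's displacement as a substitute for the global gradient. SlowMo [11] and adaptive federated optimization [12] apply an outer optimizer to a displacement. Waiting for fast modes to decay before extrapolating is the principle of projective integration [13]. Local curvature is used to precondition a global gradient in [14], [15]. The sufficiency part of Theorem 1 builds on the classical treatment of relative gradient errors [16] and on the centroid decomposition of [2].

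Section II describes the model and the two strategies. Section III states the stability results, and Section IV applies them to two case studies. Section V concludes the paper. The theorems are proved in the appendices.

## II. PROBLEM FORMULATION

Consider $N$ agents with a primitive combination matrix $A=[a_{lk}]$, whose entries are nonnegative and whose columns sum to one. Let $p$ be its Perron vector, so that $Ap=p$ and $\mathbf 1^Tp=1$. Put $P=A^T$ and $\Pi=\mathbf 1p^T$. We fix a mixing time $\tau\ge1$ such that

$$\|P^j-\Pi\|_\infty\le4e^{-j/\tau},\qquad j\ge0, \tag{1}$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. By submultiplicativity, $\tau=j_0/\ln2$ works whenever $j_0\ge1$ and $\|P^{j_0}-\Pi\|_\infty\le1/2$.

Agent $k$ holds a differentiable cost $J_k:\mathbb R^M\to\mathbb R$. The network seeks

$$\omega^o=\arg\min_\omega J(\omega),\qquad J=\sum_kp_kJ_k. \tag{2}$$

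The recursion of [1] is

$$\psi_{k,i-1}=\sum_la_{lk}\omega_{l,i-1},\qquad 
\omega_{k,i}=\psi_{k,i-1}-\mu Y_{k,i-1}\big[\nabla J_k(\psi_{k,i-1})+s_{k,i}\big], \tag{3}$$

where $Y_{k,i-1}$ is a preconditioner and $s_{k,i}$ is gradient noise. Step-sizes $\mu_k$ in fixed ratios are covered by absorbing $\mu_k/\mu$ into $J_k$ and $s_{k,i}$. The minimizer (2) is then the one considered in [1].

A tilde denotes deviation from $\omega^o$, and $\|v\|_G^2=v^TGv$. Unmarked norms are Euclidean or spectral. The history through iteration $i$ is $\mathcal F_i$. Initial iterates are deterministic.

*Assumption 1 (Costs):* There are a matrix $G\succ0$ and a number $\nu\in(0,1]$ such that $J-\frac\nu2\|\cdot\|_G^2$ is convex and, for all $k,v,v'$,

$$\|\nabla J_k(v)-\nabla J_k(v')\|_{G^{-1}}\le\|v-v'\|_G. \tag{4}$$

*Assumption 2 (Gradient Noise):* The noise $s_{k,i}$ is $\mathcal F_i$-measurable and $\mathbf E[s_{k,i}|\mathcal F_{i-1}]=0$. Write $\bar s_i=\sum_kp_ks_{k,i}$. For some $r\ge2$ and constants $\sigma,\bar\sigma$,

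$$\sqrt{r-1}\;\mathbf E\big[\|s_{k,i}\|_{G^{-1}}^r\,\big|\,\mathcal F_{i-1}\big]^{1/r}\le\|\tilde\psi_{k,i-1}\|_G+\sigma, \tag{5}$$

$$\sqrt{r-1}\;\mathbf E\big[\|\bar s_i\|_{G^{-1}}^r\,\big|\,\mathcal F_{i-1}\big]^{1/r}\le\sum_kp_k\|\tilde\psi_{k,i-1}\|_G+\bar\sigma. \tag{6}$$

The hypotheses of [1] imply both assumptions for $r=2$ and $r=4$, with $G$ a large multiple of the identity. Allowing a general $G$ lets us measure the benefit of preconditioning.

Condition (6) follows from (5) with $\bar\sigma=\sigma$. For $r=2$ and conditionally uncorrelated noises it holds with $\bar\sigma=\sigma\|p\|$, which is $\sigma/\sqrt N$ for uniform $p$. We also write

$$W_0=\max_k\|\tilde\omega_{k,0}\|_G,\qquad \zeta=\max_k\|\nabla J_k(\omega^o)\|_{G^{-1}}.$$

### A. THE DIRECT HYBRID STRATEGY

We call (3) the direct strategy. Let $\mathcal C$ be the set of Newton-type agents. A preconditioner $Y_{k,i-1}$ is *admissible* if it is symmetric, is $\mathcal F_{i-1}$-measurable, and satisfies

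$$(\alpha_k-\beta_k)I\preceq Y_{k,i-1}\preceq(\alpha_k+\beta_k)I. \tag{7}$$

Here $0<\beta_k<\alpha_k$ for $k\in\mathcal C$, while GD and SGD agents have $\alpha_k=1$ and $\beta_k=0$. This is the agent-wise form of [1, Eq. (52)].

These bounds do not ensure a small error. Take $N=2$, $M=1$, $a_{lk}=1/2$, and

$$J_1(\omega)=\tfrac32(\omega-1)^2,\qquad J_2(\omega)=\tfrac12(\omega+1)^2,$$

so that $\omega^o=1/2$. Let agent 1 run Newton's method and agent 2 run GD. Both compute the same $\psi_{i-1}$, and

$$\omega_{1,i}=\psi_{i-1}-\mu(\psi_{i-1}-1),\qquad \omega_{2,i}=\psi_{i-1}-\mu(\psi_{i-1}+1).$$

Hence $\psi_i=(1-\mu)\psi_{i-1}$, and the iterates tend to $\pm\mu$. Their limiting errors have magnitude $1/2\mp\mu$ for small $\mu$, contrary to Theorems 1–3 of [1]. If agent 2 runs SGD, the means obey the same recursion and the contradiction remains.

In the proof in [1], the bias term of Eq. (93) contributes $O(\mu_{\max})$ to Eq. (98) but is counted as $O(\mu_{\max}^2)$ in Eq. (100).

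### B. THE CORRECTED HYBRID STRATEGY

Divide time into epochs of $T=n+m$ iterations. Let $\omega^t_{k,j}$ be the iterate after $j$ steps of epoch $t\ge0$, corresponding to $i=tT+j$. Each epoch has three stages.

1. Agent $k$ fixes a symmetric, $\mathcal F_{tT}$-measurable matrix $Y_k^t$. GD and SGD agents use $Y_k^t=I$.
2. All agents perform $T$ iterations of plain diffusion, which is (3) with identity preconditioners.
3. Agent $k$ sets

$$\omega^{t+1}_{k,0}=\omega^t_{k,T}+\frac Tm\,(Y_k^t-I)\,(\omega^t_{k,T}-\omega^t_{k,n}). \tag{8}$$

The first $n$ iterations let the agents approach agreement. During the next $m$, every agent moves by approximately $-\mu m\nabla J$. Step (8) therefore applies $Y_k^t$ to an estimate of the aggregate gradient.

*Assumption 3 (Preconditioners):* Let $Z_k^t=G^{1/2}Y_k^tG^{1/2}$ and $\bar Z^t=\sum_kp_kZ_k^t$. There are constants $c_1,c_2>0$, $\theta\ge1$, and $y_k$ such that, almost surely,

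$$\bar Z^t\succeq c_1I,\qquad \|Z_k^t\|\le y_k\le\theta c_2,\qquad \sum_kp_ky_k\le c_2,\qquad \|G\|\le c_2/\theta. \tag{9}$$

Matrices within the bounds (7) satisfy this assumption with $\theta=1$. Larger values of $\theta$ accommodate a few agents with large gains. Only the average preconditioner needs to be positive definite.

### C. COMPUTATIONAL COMPLEXITY

Step (8) does nothing at GD and SGD agents, so they need not know that epochs exist. A Newton-type agent stores one additional vector, and forms and applies its preconditioner once per epoch. Table 1 compares these requirements with those of the closest methods. The methods of [7] and [9] converge exactly in their settings, whereas ours retains the small constant-step bias of diffusion.

**TABLE 1.** Requirements of methods with agent-dependent preconditioners.

| Method | Network | Gradients | Sent per round | Extra work at simple agents |
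|---|---|---|---|---|
| DISH [7] | Symmetric weights | Exact | Two vectors | Dual updates |
| Quasi-Newton [9] | Symmetric weights | Finite sums | Two vectors | Tracking and full gradients |
| FedMIX-P [6] | Server | Stochastic | Model and preconditioner | Shared preconditioner |
| Strategy (8) | Directed | Stochastic | One vector | None |

## III. STABILITY ANALYSIS

### A. STABILITY OF THE DIRECT STRATEGY

Define

$$\Phi(v)=\sum_kp_k\alpha_kJ_k(v),\qquad \Gamma(v)=\sum_kp_k\beta_k\|\nabla J_k(v)\|, \tag{10}$$

$$\Delta=\inf\{a\ge0:\ \Gamma(v)\le a\|\nabla\Phi(v)\|\ \text{for all }v\}, \tag{11}$$

with $\Delta=\infty$ if no such $a$ exists.

#### 1) THEOREM 1: EXACT STABILITY CRITERION

*Let Assumptions 1 and 2 hold, and let every $J_k$ be convex.*

*(a) If $\Delta<1$, there are $C,c,\mu_0>0$ such that the direct strategy satisfies*

$$\big(\mathbf E\|\tilde\omega_{k,i}\|^r\big)^{2/r}\le Ce^{-c\mu i}W_0^2+C\mu \tag{12}$$

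*for all $k$, $i$, and $\mu\le\mu_0$. The constants are uniform over admissible preconditioners, initial iterates, and noise processes satisfying Assumption 2.*

*(b) If $\Delta\ge1$, no such constants exist, even for exact gradients and time-invariant preconditioners.*

*(c) If $\Delta>1$, there is a point $\omega^\star\ne\omega^o$ with the following property. For exact gradients and every small $\mu$, some admissible sequence keeps all iterates started at $\omega^\star$ within $O(\mu)$ of $\omega^\star$ forever.*

*Moreover, $\Delta=\infty$ whenever $\nabla J_k(\omega^o)\ne0$ for some $k\in\mathcal C$.*

*Proof:* See Appendix B.

For identical costs, as in the experiments of [1], we have $\Delta=\sum_kp_k\beta_k/\sum_kp_k\alpha_k<1$. For different costs, stability in this sense requires every Newton-type agent to be stationary at $\omega^o$, and Section IV-A shows that even this is insufficient. Parts (b) and (c) concern the whole class (7). A particular rule in that class may behave better.

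### B. STABILITY OF THE CORRECTED STRATEGY

#### 1) THEOREM 2: NETWORK STABILITY IN MOMENTS OF ARBITRARY ORDER

*There are absolute constants $h_0,C>0$ with the following property. Let Assumptions 1–3 hold, put $K=c_2/(c_1\nu)$, and suppose that*

$$\mu Tc_2\le\frac{h_0\nu}{K},\qquad m\ge n\ge\tau\ln\frac{\theta\|G^{-1}\|}{\mu}. \tag{13}$$

*Then, for every agent $k$, epoch $t$, and $n\le j\le T$,*

$$\big(\mathbf E\|\tilde\omega^t_{k,j}\|_G^r\big)^{2/r}\le\frac C\nu\left[e^{-\mu c_1\nu tT/4}\,W_0^2+\mu c_2K\Big(\bar\sigma^2+\frac{\tau\sigma^2}T\Big)+\big(\mu\|G\|\tau K\zeta\big)^2\right]. \tag{14}$$

*For $0\le j<n$, the same bound holds with $C\theta^2$ in place of $C$.*

*Proof:* See Appendix C.

The epoch lengths can be chosen without knowledge of the problem. For any fixed problem, the choice

$$n=\lceil\ln^2(1/\mu)\rceil,\qquad m=n^2 \tag{15}$$

satisfies (13) for all small $\mu$. It gives

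$$\limsup_{t\to\infty}\ \max_{k,\;0\le j\le T}\mathbf E\|\tilde\omega^t_{k,j}\|^r=O(\mu^{r/2}). \tag{16}$$

The cases $r=2$ and $r=4$ are the orders asserted in Theorems 1 and 2 of [1]. They now hold regardless of $\Delta$. They also require neither convex individual costs, nor second derivatives, nor uncorrelated noises across agents.

#### 2) THEOREM 3: NETWORK MEAN ERROR AND COVARIANCE

*Fix a problem that satisfies Assumptions 1 and 2 and whose costs have Lipschitz Hessians. Let the matrices $Y_k^t$ lie within the bounds (7). Let $\mu\to0$ subject to (13) and $\mu T^2\le1$, for example with the choice (15). Suppose that each agent satisfies one of the following conditions.*

- *(R1) There is a fixed symmetric matrix $Y_k^o$ within the bounds (7) such that $\limsup_t\mathbf E\|Y_k^t-Y_k^o\|^2=O(\mu)$.*
- *(R2) For $t\ge\ell=\lceil\ln^2(1/\mu)/(\mu T)\rceil$, the matrix $Y_k^t$ is $\mathcal F_{(t-\ell)T}$-measurable.*

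*(a) The mean error satisfies*

$$\limsup_{t\to\infty}\max_{k,j}\|\mathbf E\tilde\omega^t_{k,j}\|=O(\mu). \tag{17}$$

*(b) Suppose also that $r\ge4$, that all agents satisfy (R1), and that $n/T\to0$. Assume that, for a fixed matrix $\Omega$ and a constant $C'$,*

$$\big\|\mathbf E[\bar s_i\bar s_i^T|\mathcal F_{i-1}]-\Omega\big\|\le C'\sum_k\big(\|\tilde\psi_{k,i-1}\|+\|\tilde\psi_{k,i-1}\|^2\big).$$

*Put $H=\nabla^2J(\omega^o)$ and $\bar Y=\sum_kp_kY_k^o$, and let $\Sigma$ solve $\bar YH\Sigma+\Sigma H\bar Y=\bar Y\Omega\bar Y$. Then*

$$\limsup_{t\to\infty}\max_{k,j}\big\|\mathbf E[\tilde\omega^t_{k,j}(\tilde\omega^t_{k,j})^T]-\mu\Sigma\big\|=o(\mu). \tag{18}$$

*Proof:* See Appendix D.

By Theorem 2, (R1) holds when $Y_k^t$ is a fixed Lipschitz function of $\omega^t_{k,0}$. This covers GD agents, SGD agents, and Newton agents with strongly convex costs. Condition (R2) covers any rule within (7), including a safeguarded quasi-Newton rule, if its output is used after a delay.

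The equation for $\Sigma$ is the usual small-step covariance equation of a fusion center that applies $\bar Y$ to the aggregate stochastic gradient. In particular, the order $O(\mu)$ of the mean-square error is exact whenever $\Omega\ne0$.

## IV. CASE STUDIES

### A. AGENTS WITH A COMMON MINIMIZER

*Corollary 1: Let all agents use the same interval (7), with $\chi=(\alpha+\beta)/(\alpha-\beta)$. Consider twice continuously differentiable costs with a common minimizer and Hessian eigenvalues in $[1,\kappa]$. Bound (12) holds for every such problem, in every dimension and on every network, if and only if*

$$(\sqrt\kappa-1)(\sqrt\chi-1)<2. \tag{19}$$

*If the left side exceeds 2, there is a two-agent quadratic problem with constant preconditioners on which the direct strategy diverges for every $\mu>0$.*

*Proof:* Take $\omega^o=0$. Then $\nabla J_k(v)=H_kv$ for an averaged Hessian $H_k$ with spectrum in $[1,\kappa]$. Since $(H_k-I)(\kappa I-H_k)\succeq0$,

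$$(\kappa+1)v^TH_kv\ge\|H_kv\|^2+\kappa\|v\|^2\ge2\sqrt\kappa\,\|v\|\|H_kv\|.$$

Averaging over $k$ and using the Cauchy–Schwarz inequality gives

$$\Delta\le\frac{\chi-1}{\chi+1}\cdot\frac{\kappa+1}{2\sqrt\kappa}.$$

The right side is below one exactly when $\sqrt\chi(\sqrt\kappa-1)<\sqrt\kappa+1$, which is (19).

For equality, take $a_{lk}=1/2$ and two quadratic costs with Hessians

$$H_\pm=\frac1{\kappa+1}\begin{pmatrix}2\kappa&\pm\sqrt\kappa(\kappa-1)\\ \pm\sqrt\kappa(\kappa-1)&\kappa^2+1\end{pmatrix}.$$

Both have eigenvalues $1$ and $\kappa$. At $v=(1,0)^T$ we have $\Gamma(v)=\beta\sqrt\kappa$ and $\nabla\Phi(v)=2\alpha\kappa v/(\kappa+1)$, so the bound on $\Delta$ is attained. Theorem 1 now gives the equivalence.

If $\Delta>1$ in this example, Lemma 2 in Appendix A provides matrices $Y_\pm$ with $\frac12(Y_+H_++Y_-H_-)v=-av$ for some $a>0$. When both agents start at $v$, their average is $(1+\mu a)^iv$. ∎

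Inequality (19) is the classical condition for positivity of a symmetrized product of positive definite matrices [17]. Here it is the exact stability boundary of the direct strategy. Theorem 2 applies to the corrected strategy on both sides of it.

### B. IMPACT OF ONE NEWTON AGENT ON THE REMAINING AGENTS

*Corollary 2: Let Assumptions 1 and 2 hold. Suppose that $J_1$ is twice differentiable with $\nabla^2J_1\succeq\nu G$, and put $\kappa_G=\|G\|\|G^{-1}\|$. Let agent 1 use a multiple of its inverse Hessian in (8), while all other agents run plain diffusion. For any $\epsilon>0$, the parameters can be chosen from the problem constants so that every agent attains $(\mathbf E\|\tilde\omega^t_{k,T}\|_G^r)^{2/r}\le\epsilon$ within*

$$C_\nu\left[\tau\ln\Big(\frac{\tau\kappa_G}{p_1}\Big(2+\frac\zeta{\sqrt\epsilon}\Big)\Big)+\frac{\bar\sigma^2}\epsilon+\sigma\sqrt{\frac\tau\epsilon}\,\right]\ln\Big(2+\frac{W_0^2}\epsilon\Big) \tag{20}$$

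*iterations, where $C_\nu$ depends only on $\nu$.*

*Proof:* For $q\ge1$, put $\gamma=q\|G\|/p_1^2$ and $Y_1^t=\gamma[\nabla^2J_1(\omega^t_{1,0})]^{-1}$. Then $\gamma I\preceq Z_1^t\preceq(\gamma/\nu)I$, and $Z_k^t=G$ for $k>1$. Thus (9) holds with

$$c_1=p_1\gamma,\qquad c_2=2p_1\gamma/\nu,\qquad \theta=1/p_1,\qquad K=2/\nu^2.$$

Choose $n=m=T/2$ and $\mu=h_0\nu^4p_1/(4qT\|G\|)$. The first condition in (13) holds with equality. The second becomes

$$T\ge2\tau\ln\frac{4qT\kappa_G}{h_0\nu^4p_1^2}.$$

Since $2\tau\ln T\le T/2+2\tau\ln(4\tau)$, it holds for every even $T\ge C_\nu\tau\ln(2\tau q\kappa_G/p_1)$. The right side of (14) is then at most

$$C_\nu\big[e^{-t/C_\nu}W_0^2+\bar\sigma^2/T+\tau\sigma^2/T^2+\zeta^2/q^2\big].$$

Choosing $q$, then $T$, then $t$ so that each term contributes at most $\epsilon/4$ proves (20). ∎

Here $\nu$ measures how well a single matrix describes the curvatures and the relative noise. It can equal one while $\kappa_G$ is arbitrarily large, as happens for quadratic costs with Hessian $G$, arbitrary minimizers, and additive noise. On these problems the mean centroid of plain diffusion follows gradient descent, which needs a number of iterations of order $\kappa_G$ in the worst case. In (20), the condition number, the heterogeneity $\zeta$, and the weight $p_1$ appear only inside a logarithm.

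## V. CONCLUSION

For convex costs, the direct hybrid diffusion strategy is exponentially stable over a class of bounded preconditioners exactly when $\Delta<1$. Applying the preconditioners to observed displacements removes this restriction, with no additional messages and no change at the simple agents. The correction assumes a fixed network, noiseless links, and a common epoch clock among the Newton-type agents. We have not optimized the dependence of (14) on $K$ and $\nu$. Since (8) can amplify communication errors, quantized and asynchronous networks require a separate analysis.

## APPENDIX A
## NOTATION AND TWO LEMMAS

For a random vector $X$, let $|X|_r=(\mathbf E\|X\|^r)^{1/r}$. For a stacked vector $X=\mathrm{col}\{X_k\}$, let $|X|_r=\max_k|X_k|_r$. We omit the subscript when it equals $r$.

Matrices of size $N$ act on the agent index, and matrices of size $M$ act on each block. These two actions commute. A deterministic $N\times N$ matrix $B$ satisfies $|BX|\le\|B\|_\infty|X|$. We write $\mathbf 1z$ for $N$ stacked copies of $z$. By induction, all iterates have finite $r$-th moments.

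*Lemma 1:* Let $V\ge0$ have an $L$-Lipschitz gradient. Then $\sqrt{2V}$ is $\sqrt L$-Lipschitz. If $X$ and $\xi$ have finite $r$-th moments and $\mathbf E[\xi|X]=0$, then

$$\big|\sqrt{2V(X+\xi)}\big|^2\le\big|\sqrt{2V(X)}\big|^2+(r-1)L|\xi|^2. \tag{21}$$

For $V=\frac12\|\cdot\|^2$, this is the standard smoothness inequality of $L^r$; see [18].

*Proof:* Nonnegativity at $v-\nabla V(v)/L$ gives $\|\nabla V\|^2\le2LV$. By adding a constant that is later sent to zero, we may assume that $V$ is bounded away from zero. The Lipschitz claim follows by differentiating $\sqrt{2V}$.

Put $q=r/2$ and $\phi(a)=\mathbf EV(X+a\xi)^q$. Then $\phi'(0)=0$, and $\phi'$ is absolutely continuous on $[0,1]$. Almost everywhere, Hölder's inequality gives

$$\phi''\le\mathbf E\big[q(q-1)V^{q-2}(\nabla V^T\xi)^2+qLV^{q-1}\|\xi\|^2\big]\le q(r-1)L\,\phi^{1-1/q}|\xi|^2.$$

Hence $(\phi^{1/q})''\le(r-1)L|\xi|^2$. Integrating twice proves (21). ∎

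For a sum $\xi=\sum_l\xi_l$ of martingale differences, define the seminorm

$$\langle\xi\rangle=\Big((r-1)\sum_l|\xi_l|^2\Big)^{1/2}.$$

If $X$ is measurable before the first increment, repeated use of Lemma 1 gives (21) with last term $L\langle\xi\rangle^2$. In particular, $|\xi|\le\langle\xi\rangle$.

*Lemma 2:* Fix vectors $g_k$. As the symmetric matrices $Y_k$ range over (7), the sum $\sum_kp_kY_kg_k$ ranges over the entire closed ball with center $\sum_kp_k\alpha_kg_k$ and radius $\sum_kp_k\beta_k\|g_k\|$.

*Proof:* Clearly $\|Y_kg_k-\alpha_kg_k\|\le\beta_k\|g_k\|$. Conversely, let $0<\|v\|\le\beta_k\|g_k\|$. Some matrix $O$, either a Householder reflection or the identity, maps $g_k/\|g_k\|$ to $v/\|v\|$. Then $Y_k=\alpha_kI+(\|v\|/\|g_k\|)O$ satisfies (7), and $Y_kg_k=\alpha_kg_k+v$. The choice $Y_k=\alpha_kI$ gives $v=0$. Adding the resulting balls proves the claim. ∎

## APPENDIX B
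## EXACT STABILITY CRITERION

Translate so that $\omega^o=0$. In this appendix, $C$ and $c$ are positive constants that may depend on the problem.

The function $\Phi$ is strongly convex because $\Phi-(\min_k\alpha_k)J$ is convex. Let $L$ be a Lipschitz constant of $\nabla\Phi$. For matrices within (7), write $F(v)=\sum_kp_kY_k\nabla J_k(v)$.

Suppose that $\Delta<\infty$. Then $\Gamma$ vanishes at the minimizer of $\Phi$, so $\nabla J_k$ vanishes there for all $k\in\mathcal C$. The other agents have $\alpha_k=1$, so $\nabla J=\nabla\Phi=0$ at that point. It is therefore $\omega^o$. This proves the last assertion of the theorem.

*Part (a).* Normalize $\Phi(0)=0$. Lemma 2 gives $\|F-\nabla\Phi\|\le\Delta\|\nabla\Phi\|$. For small $\mu$, it follows that

$$\Phi(v-\mu F(v))\le\Phi(v)-\mu(1-\Delta-2L\mu)\|\nabla\Phi(v)\|^2\le(1-c\mu)\Phi(v). \tag{22}$$

Let $\omega_i=\mathrm{col}\{\omega_{k,i}\}$, and define

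$$z_i=\sum_kp_k\omega_{k,i},\qquad u_i=\big|\sqrt{2\Phi(z_i)}\big|,\qquad D_i=\sup_{j\ge0}e^{j/\tau}|(P^j-\Pi)\omega_i|.$$

Both $|\omega_i-\mathbf 1z_i|$ and $|P\omega_i-\mathbf 1z_i|$ are at most $D_i$. Since $(P^j-\Pi)P=P^{j+1}-\Pi$, relations (1) and (3) give

$$D_i\le e^{-1/\tau}D_{i-1}+C\mu(1+u_{i-1}+D_{i-1}).$$

With $Y_k=Y_{k,i-1}$, the centroid satisfies

$$z_i=z_{i-1}-\mu F(z_{i-1})-\mu\sum_kp_kY_ks_{k,i}-\mu\sum_kp_kY_k\big[\nabla J_k(\psi_{k,i-1})-\nabla J_k(z_{i-1})\big].$$

The noise sum has conditional mean zero. Lemma 1 and (22) therefore give

$$u_i\le\big[(1-c\mu)u_{i-1}^2+C\mu^2(1+u_{i-1}^2+D_{i-1}^2)\big]^{1/2}+C\mu D_{i-1}.$$

Square both bounds and use Young's inequality. For small $\mu$ and new constants,

$$u_i^2\le(1-c\mu)u_{i-1}^2+C\mu D_{i-1}^2+C\mu^2,\qquad D_i^2\le(1-c)D_{i-1}^2+C\mu^2(1+u_{i-1}^2).$$

Hence $u_i^2+D_i^2\le(1-c\mu/2)(u_{i-1}^2+D_{i-1}^2)+2C\mu^2$ for small $\mu$. Since $|\omega_i|\le Cu_i+D_i$, iteration proves (12).

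*Part (b).* With exact gradients and all agents started at $v$,

$$\omega_i-\mathbf 1v=-\mu\sum_{l=1}^iP^{i-l}\,\mathrm{col}\{Y_{k,l-1}\nabla J_k(\psi_{k,l-1})\}. \tag{23}$$

Suppose that (12) holds for exact gradients and all constant admissible matrices. Fix $v\ne0$ and put $q=\max\{\|\nabla\Phi(v)\|-\Gamma(v),0\}$. By Lemma 2, some constant matrices give $\|F(v)\|=q$.

Let $\delta_i=\max_k\|\omega_{k,i}-v\|$. From (1) and (23),

$$\delta_i\le\mu iq+\mu C_v+\mu L'\sum_{l<i}\delta_l,$$

where $C_v$ does not depend on $\mu$ or $i$, and $L'$ depends only on the problem. The discrete Gronwall inequality gives $\delta_i\le(\mu iq+\mu C_v)e^{L'\mu i}$.

Using the constants of (12), choose $a>0$ with $Ce^{-ca}\|G\|\le1/4$. Set $i=\lceil a/\mu\rceil$ and let $\mu\to0$ in $\|v\|\le\|\omega_{k,i}\|+\delta_i$. This gives $\|v\|/2\le ae^{L'a}q$. Thus there is an $\epsilon>0$, independent of $v$, such that

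$$\|\nabla\Phi(v)\|-\Gamma(v)\ge\epsilon\|v\|\qquad\text{for all }v\ne0.$$

The minimizer of $\Phi$ must then be zero, so $\|\nabla\Phi(v)\|\le L\|v\|$. Hence $\Gamma\le(1-\epsilon/L)\|\nabla\Phi\|$ away from zero, and at zero by continuity. Therefore $\Delta<1$.

*Part (c).* If $\Delta>1$, the open set on which $\Gamma>\|\nabla\Phi\|$ is nonempty. Choose $v=\omega^\star\ne0$ in it. By continuity and Lemma 2, there is an $\epsilon>0$ with the following property: whenever all $\psi_k$ are within $\epsilon$ of $v$, some admissible matrices give $\sum_kp_kY_k\nabla J_k(\psi_k)=0$.

Use such matrices at each step. As long as this has been possible, $P^{i-l}$ can be replaced by $P^{i-l}-\Pi$ in (23). Then $\delta_i\le C\mu$ by (1), with $C$ independent of $i$. If $C\mu\le\epsilon$, the choice remains possible at the next step, and induction completes the proof. ∎

## APPENDIX C
## NETWORK STABILITY IN MOMENTS OF ARBITRARY ORDER

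In this appendix, $C$ denotes absolute constants.

*Step 1: Change of variables.* Put $x=G^{1/2}\tilde\omega$, $f_k(x)=J_k(\omega^o+G^{-1/2}x)-J_k(\omega^o)$, and $f=\sum_kp_kf_k$. Each $\nabla f_k$ is 1-Lipschitz, and $f$ is $\nu$-strongly convex with minimum $f(0)=0$. We write $s$ for the scaled noise $G^{-1/2}s$.

Fix an epoch and suppress its index. A superscript $+$ refers to the start of the next epoch. Let

$$z=\sum_kp_kx_{k,0},\qquad g=\mathrm{col}\{\nabla f_k(z)\},\qquad e_{k,l}=\nabla f_k((Px_{l-1})_k)-\nabla f_k(z).$$

Plain diffusion gives

$$x_j=P^jx_0-\mu G\sum_{l=1}^jP^{j-l}(g+e_l+s_l),\qquad 0\le j\le T. \tag{24}$$

We track the centroid error, the initial disagreement, and the motion caused by gradients:

$$R=|z|,\qquad D=|x_0-\mathbf 1z|,\qquad d=D/\theta,\qquad U=\max_{0\le j\le T}|x_j-P^jx_0|.$$

We also use the abbreviations

$$h=\mu Tc_2,\qquad \hat\sigma^2=\bar\sigma^2+\frac{\tau\sigma^2}{T},\qquad b=\mu\|G\|\tau\zeta,\qquad S=h\Big(R+d+\frac{\hat\sigma}{\sqrt T}\Big)+b.$$

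Note that $|g|\le R+\zeta$, $|\Pi g|\le R$, $K\ge1$, and $\mu T\|G\|\le h/\theta$.

Let $\lambda=e^{-n/\tau}$. By (13), $\lambda\le\mu/(\theta\|G^{-1}\|)\le\mu\|G\|/\theta\le h$. Taking $h_0\le1/e$, we obtain

$$\tau\le n,\qquad \lambda(R+\zeta+D)\le S,\qquad \|G^{-1}\|\lambda D\le\mu d. \tag{25}$$

*Step 2: Weighted sums.* By (1),

$$|e_l|\le|Px_{l-1}-\mathbf 1z|\le\rho_l:=U+4e^{-l/\tau}D. \tag{26}$$

We use three families of weights, indexed by $1\le l\le T$:

$$B_l=1_{\{l\le j\}}P^{j-l},\qquad B_l=\Pi,\qquad B_l=B_l^\star:=P^{T-l}-1_{\{l\le n\}}P^{n-l}.$$

Write $B_l=\delta_l\Pi+Q_l$, with $\delta_l=1_{\{l\le j\}}$, $1$, and $1_{\{l>n\}}$, respectively. In each case, $\|Q_l\|_\infty\le8$ and $\sum_l\|Q_l\|_\infty\le C\tau$. Assumption 2 gives

$$\sqrt{r-1}\,|B_ls_l|\le\delta_l\bar\sigma+\|Q_l\|_\infty\sigma+(\delta_l+\|Q_l\|_\infty)(R+\rho_l).$$

Put $X_B=\sum_l(\delta_l+\|Q_l\|_\infty)\rho_l$. Take the Euclidean norm over $l$, and bound the contribution of the $\rho_l$ terms by their sum. Together with (26), this yields

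$$\Big|\sum_lB_le_l\Big|\le X_B,\qquad \Big\langle\sum_lB_ls_l\Big\rangle\le C\sqrt T(\hat\sigma+R)+X_B. \tag{27}$$

For the first two families, $X_B\le C(TU+\tau D)$. For the third, (1) gives $(\delta_l+\|Q_l\|_\infty)e^{-l/\tau}\le9\lambda$, so $X_B\le CT(U+\lambda D)$.

Also, $|\sum_{l\le j}P^{j-l}g|\le TR+C\tau(R+\zeta)$. Substitution in (24) gives

$$U\le C\mu\|G\|\big(TR+\tau\zeta+\sqrt T\hat\sigma+TU+\tau D\big)\le CS+ChU.$$

For small $h_0$, therefore,

$$U\le CS. \tag{28}$$

*Step 3: The correction step.* We have $\sum_lB_l^\star=\sum_{j=n}^{T-1}P^j$. Hence (24) gives

$$\frac Tm(x_T-x_n)=-\mu TG\big(\mathbf 1\nabla f(z)+\xi+\eta\big),$$

where

$$\xi=\frac1m\sum_lB_l^\star s_l,\qquad 
\eta=\frac1m\sum_{j=n}^{T-1}(P^j-\Pi)g+\frac1m\sum_lB_l^\star e_l-\frac{G^{-1}(P^T-P^n)x_0}{\mu m}. \tag{29}$$

By (25), the last term of $\eta$ has norm at most $8d/m$. Using $T\le2m$, (25), (27), and (28), we get

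$$|\eta|\le C(S+d),\qquad \langle\xi\rangle\le C\big[(\hat\sigma+R)/\sqrt T+S\big].$$

Since $G^{1/2}Y_kG^{-1/2}=Z_kG^{-1}$, step (8) becomes

$$x_k^+=x_{k,T}-\mu T(Z_k-G)\big(\nabla f(z)+\xi_k+\eta_k\big). \tag{30}$$

Averaging (24) at $j=T$ gives $\sum_kp_kx_{k,T}=z-\mu TG(\nabla f(z)+\xi_0+\eta_0)$, where

$$\xi_0=\frac1T\sum_l\bar s_l,\qquad \eta_0=\frac1T\sum_{l,k}p_ke_{k,l}.$$

By (27), $|\eta_0|\le C(S+D)$ and $\langle\xi_0\rangle\le C[(\hat\sigma+R)/\sqrt T+S+D]$. The average of (30) is

$$z^+=z-\mu T\bar Z\nabla f(z)-\Xi-\Theta, \tag{31}$$

where

$$\Xi=\mu T\Big[G\xi_0+\sum_kp_k(Z_k-G)\xi_k\Big],\qquad \Theta=\mu T\Big[G\eta_0+\sum_kp_k(Z_k-G)\eta_k\Big].$$

The matrices $Z_k$ are fixed at the start of the epoch, so $\Xi$ is a sum of martingale differences. From $\mu T\|G\|\le h/\theta$ and $\mu T\sum_kp_k(y_k+\|G\|)\le2h$, we obtain

$$|\Theta|\le Ch(S+d),\qquad \langle\Xi\rangle\le Ch\big[(\hat\sigma+R)/\sqrt T+S+d\big]. \tag{32}$$

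Finally, $\mu T\|Z_k-G\|\le2\theta h$. Thus (30) gives

$$|x^+-\mathbf 1z|\le U+4\lambda D+2\theta h(R+|\xi|+|\eta|)\le C\theta S.$$

Since $D^+\le2|x^+-\mathbf 1z|$,

$$d^+\le CS. \tag{33}$$

*Step 4: Contraction.* Put $u=|\sqrt{2f(z)}|$, so that $\nu R^2\le u^2\le R^2$. We have $c_1I\preceq\bar Z\preceq c_2I$, $h\le1$, and $\|\nabla f\|^2\ge2\nu f$. Consequently,

$$f\big(z-\mu T\bar Z\nabla f(z)\big)\le f(z)-\frac{\mu T}2\nabla f(z)^T\bar Z\nabla f(z)\le\Big(1-\frac hK\Big)f(z).$$

Lemma 1 applied to (31) gives

$$u^+\le\big[(1-h/K)u^2+\langle\Xi\rangle^2\big]^{1/2}+|\Theta|.$$

Square this bound, use Young's inequality with parameter $h/(2K)$, and insert (32). For an absolute constant $C_0\ge1$,

$$(u^+)^2\le\Big(1-\frac h{2K}\Big)u^2+\frac{Ch^2(\hat\sigma^2+R^2)}T+C_0Kh(S^2+d^2).$$

Define $\Lambda=u^2+4C_0Khd^2$. By (33), the definition of $S$, and $Kh\le1$,

$$\Lambda^+\le\Big(1-\frac h{2K}\Big)u^2+Ch^2R^2+(C_0+Ch^2)Khd^2+C\Big(\frac{h^2\hat\sigma^2}T+Khb^2\Big).$$

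Condition (13) implies $h^2R^2\le h_0hu^2/K$. A sufficiently small absolute $h_0$ therefore gives

$$\Lambda^+\le\Big(1-\frac h{4K}\Big)\Lambda+C\Big(\frac{h^2\hat\sigma^2}T+Khb^2\Big). \tag{34}$$

Let $\mathcal B_t$ denote the bracket in (14), that is,

$$\mathcal B_t=e^{-th/(4K)}W_0^2+Kh\hat\sigma^2/T+K^2b^2.$$

Since $\Lambda_0\le CW_0^2$, iterating (34) gives $\Lambda_t\le C\mathcal B_t$. It follows that $R_t^2+S_t^2\le C\mathcal B_t/\nu$.

For $j\ge n$, we have $|x_j|\le R+U+4\lambda D\le R+CS$, which proves (14). For $j<n$, there is an additional term of at most $4\theta d_t$. It is controlled by $d_0\le2W_0$, by $d_t\le CS_{t-1}$ for $t\ge1$, and by $\mathcal B_{t-1}\le2\mathcal B_t$. ∎

## APPENDIX D
## NETWORK MEAN ERROR AND COVARIANCE

We keep the notation of Appendix C. Constants may now depend on the problem, but not on $\mu$, $n$, or $T$. All estimates hold for sufficiently late epochs. We write $O_q(a)$ for a random term whose $L^q$ norm is $O(a)$, and $\mathbf E_t$ for $\mathbf E[\cdot|\mathcal F_{tT}]$.

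Theorem 2 gives $|x_j|=O(\sqrt\mu)$ for $0\le j\le T$, so $R$ and $d$ are $O(\sqrt\mu)$. Since $T\sqrt\mu\le1$, the definition of $S$, (28), and (33) then give

$$S+U+D=O(\mu\sqrt T)=O(\mu^{3/4}). \tag{35}$$

Let $H'=\nabla^2f(0)$. Form $\bar Z^\circ$ from $\bar Z$ by replacing $Y_k^t$ with $Y_k^o$ at the agents that satisfy (R1), and put

$$B=I-\mu T\bar Z^\circ H'.$$

The symmetric matrix $H'^{1/2}\bar Z^\circ H'^{1/2}$ has its spectrum in a fixed compact interval of positive numbers. Hence $B$ contracts the norm $\|\cdot\|_{H'}$ by a factor $1-c\mu T$.

*Part (a).* We have $g+e_l=\mathrm{col}\{\nabla f_k(0)\}+O_1(\sqrt\mu)$, and $\Pi$ annihilates the first term. Thus (24) gives

$$\mathbf E_t[x_j-P^jx_0]=O_1(\mu+\mu T\sqrt\mu)=O_1(\mu). \tag{36}$$

The Hessians are Lipschitz, so

$$e_{k,l}=\nabla^2f_k(0)\big((Px_{l-1})_k-z\big)+O_1(\mu).$$

Together with (36), this shows that $\mathbf E_te_l=O_1(\mu+e^{-l/\tau}D)$. Now $\lambda=O(\mu)$ and $D/T=O(\mu)$. The definitions of $\eta$ and $\eta_0$ therefore give $\mathbf E_t\eta=O_1(\mu)$ and $\mathbf E_t\eta_0=O_1(\mu)$.

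Taylor's theorem, (R1), and the Cauchy–Schwarz inequality give $\bar Z\nabla f(z)=\bar Z^\circ H'z+O_1(\mu)$. Hence (31) yields

$$\mathbf E_tz_{t+1}=B_tz_t+O_1(\mu^2T).$$

By (R2), the matrices $B_{t-\ell},\ldots,B_{t-1}$ are all $\mathcal F_{(t-\ell)T}$-measurable. Condition on this history and iterate over $\ell$ epochs to obtain

$$|\mathbf E_{t-\ell}z_t|_1=O\big((1-c\mu T)^\ell\sqrt\mu+\mu\big)=O(\mu).$$

In particular, $\mathbf Ez=O(\mu)$. By (36), also $\mathbf Ex_T=O(\mu)$.

In (30), the term involving $\xi_k$ has mean zero. The rest of the correction has mean $O(\mu T\sqrt\mu)=O(\mu)$. Thus $\mathbf Ex_0=O(\mu)$ in every late epoch, and (36) extends this bound to all $j$.

*Part (b).* Now $\bar Z^\circ$ and $B$ are deterministic and constant. Boundedness and (R1) give $\bar Z-\bar Z^\circ=O_4(\mu^{1/4})$. Since $|z|_4=O(\sqrt\mu)$,

$$\bar Z\nabla f(z)=\bar Z^\circ H'z+O_2(\mu^{3/4}).$$

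Moreover, $\Theta=O_2(\mu^{7/4}T)$ by (32) and (35).

Write $\Xi=\mu\bar Z^\circ\sum_l\bar s_l+\Xi'$. The $l$-th martingale increment of $\Xi'$ is $O_2(\mu)$ for $l\le n$. For $l>n$, the identity $B_l^\star=\Pi+(P^{T-l}-\Pi)$ shows that it is

$$O_2\big(\mu[\mu^{1/4}+n/T+e^{-(T-l)/\tau}]\big).$$

By orthogonality and $n/T\to0$, we get $|\Xi'|_2=o(\mu\sqrt T)$. Thus

$$z^+=Bz-\mu\bar Z^\circ\sum_l\bar s_l-\Xi'+O_2(\mu^{7/4}T). \tag{37}$$

Let $z'$ follow (37) without its last two terms, starting from $z$ in a late epoch. The terms $\Xi'$ of different epochs are martingale differences, so their total contribution to $z-z'$ in $L^2$ is $o(\mu\sqrt T)/\sqrt{\mu T}=o(\sqrt\mu)$. The last term of (37) contributes $O(\mu^{3/4})$. Hence $|z-z'|_2=o(\sqrt\mu)$.

The assumption on the noise covariance shows that $X=\mathbf E[z'z'^T]$ satisfies

$$X^+=BXB^T+\mu^2T\big(G^{1/2}\bar Y\Omega\bar YG^{1/2}+o(1)\big).$$

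By the equation for $\Sigma$, the constant matrix $\mu G^{1/2}\Sigma G^{1/2}$ satisfies a recursion of the same form, because its residual is $O(\mu^3T^2)=o(\mu^2T)$. Subtracting and using the contraction of $B$ gives

$$\limsup_{t\to\infty}\big\|X_t-\mu G^{1/2}\Sigma G^{1/2}\big\|=o(\mu).$$

Finally, $|x_j-\mathbf 1z|_2\le U+4D=o(\sqrt\mu)$ by (35). Undoing the change of variables proves (18). ∎
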